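# Short Proofs of the Sample Complexity of Markov Games via Geometric-Mean Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the sample complexity of learning an $\varepsilon$-approximate coarse correlated equilibrium (CCE) in a general-sum Markov game with horizon $H$, $S$ states, and at most $A$ actions per player. Zhou, Zhao and Li (2026) proved that $\widetilde O(H^4SA/\varepsilon^2)$ samples suffice with a simulator, and $\widetilde O(H^5SA/\varepsilon^2)$ suffice online. We derive both bounds from one short, self-contained argument, which also extends their range from $\varepsilon\le\sqrt H$ to $\varepsilon\le H$. Its main ingredient is a bandit rule with a closed-form update, for which the geometric mean of the incurred losses barely exceeds the arithmetic mean loss of any action. With exponentiated rewards, this guarantee composes across the steps of the game. The proof needs no mirror descent, variance estimates or law of total variance, and its only tail bound is Markov's inequality.

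## 1 Introduction

Multi-agent reinforcement learning concerns players who learn while jointly controlling a changing state. Its basic model is the Markov game (Shapley, 1953). A common target is a CCE: a possibly correlated policy that no player would gain from abandoning in advance. One would like to learn it from a number of samples governed by the individual action sets rather than by their product.

V-learning achieves this online with $\widetilde O(H^6SA/\varepsilon^2)$ samples (Song et al., 2022; Mao et al., 2022; Jin et al., 2024). With a simulator, Li et al. (2022) obtained $\widetilde O(H^4S\sum_iA_i/\varepsilon^2)$ and a lower bound of order $H^4SA/\varepsilon^2$. Zhou et al. (2026) closed the simulator gap and saved a factor $H$ online. They construct a mirror-descent bandit algorithm whose regret scales with an empirical variance, and then control several families of variances along the horizon, separately for each setting.

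**Contributions.** We retain the sampling schemes and the form of the output policies of Zhou et al. (2026). We replace their bandit subroutine, their bonus and their analysis.

- **An elementary bandit rule.** Each action is played with probability inversely proportional to its latest importance-weighted observation, after capping. The analysis consists of a telescoping sum, a telescoping product, one exponential moment and a Taylor bound (Theorem 3.1).
- **One induction for both settings.** We bound exponential moments of the return by direct substitution from one step to the next (Lemma B.1). We convert them to expectations only once, at the initial state.
- **The results at full strength.** Theorems 4.1 and 5.1 give the guarantees of Theorems 4.2 and 5.1 of Zhou et al. (2026) for all $\varepsilon\in(0,H]$. Learning is decentralized, and the simulator algorithm outputs a Markov policy. Their empirical-variance regret bound also follows (Corollary 3.2), although we do not need it.

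### 1.1 Related Works

Table 1: Transition samples needed for an $\varepsilon$-approximate CCE, up to logarithmic factors.

| Algorithm | Sample complexity | Uses variance estimates | Markov | Protocol |
|---|---|---|---|---|
| Li et al. (2022) | $H^4S\sum_iA_i/\varepsilon^2$ | yes | yes | Simulator |
| Zhou et al. (2026) | $H^4SA/\varepsilon^2$ | yes | yes | Simulator |
| Theorem 4.1 | $H^4SA/\varepsilon^2$ | no | yes | Simulator |
| Jin et al. (2024) | $H^6SA/\varepsilon^2$ | no | no | Online |
| Zhou et al. (2026) | $H^5SA/\varepsilon^2$ | yes | no | Online |
| Theorem 5.1 | $H^5SA/\varepsilon^2$ | no | no | Online |

The closest work is Zhou et al. (2026), and Appendix A compares the two proofs. Backward induction over no-regret learners is used by Li et al. (2022), and by Wang (2026) for robust games at a rate of $\varepsilon^{-4}$. Certified output policies originate with Bai et al. (2020). Our online stages, and the counting argument in Appendix D, come from Zhang et al. (2020) and Mao et al. (2022).

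A bonus proportional to the inverse sample count is the quasi-optimistic bonus of Lee and Oh (2025). Zhou et al. use it online together with a variance bonus. Exponential Bellman recursions are standard in risk-sensitive control (Howard and Matheson, 1972; Fei et al., 2021), and O'Donoghue (2021) uses exponential utility for risk-neutral exploration.

Our bandit rule is related to log-barrier methods (Wei and Luo, 2018), for which Zimmert and Marinov (2024) give a different closed-form substitute. Without its caps, it resembles proportional response dynamics (Wu and Zhang, 2007). The caps produce a negative regret term of the order of the largest inverse probability. Agarwal et al. (2017) obtained such a term from increasing learning rates, and Lee et al. (2020) used it to absorb the fluctuations of importance-weighted estimates. We use it for the same purpose, but generate it by a bias, in the spirit of Foster et al. (2020) and Luo et al. (2022).

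## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbol $\widetilde O$ suppresses polylogarithmic factors. We use $1+x\le e^x$ for all $x$, and $e^x\le1+x+x^2$ for $|x|\le1$.

**Markov Games.** There are $m$ players, $H$ steps, a set $\mathcal S$ of $S$ states, and an initial state $s_1$. Player $i$ has an action set $\mathcal A_i$ of size $A_i$, and $A=\max_iA_i$. A joint action $\boldsymbol a$ at step $h$ and state $s$ gives player $i$ the reward $r_{i,h}(s,\boldsymbol a)\in[0,1]$. The next state is drawn from $\mathbb P_h(\cdot\mid s,\boldsymbol a)$.

**Policy and Return.** A joint policy $\pi$ may depend on the history and on common random draws. For play starting from $(h,s)$, let $G_i\in[0,H-h+1]$ be the total reward of player $i$. Expectation under $\pi$ is written $\mathbb E^\pi$.

**Best response and equilibrium.** A *deviation* $\mu$ of player $i$ chooses actions from the observed states, past actions and past rewards. Its private randomness is independent of that used by $\pi$. Under $\mu\times\pi_{-i}$, the other players continue to follow $\pi$.

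**Definition 2.1.** A joint policy $\pi$ is an $\varepsilon$-approximate CCE if, starting from $(1,s_1)$,
$$\mathbb E^{\mu\times\pi_{-i}}G_i-\mathbb E^\pi G_i\le\varepsilon\qquad\text{for every player $i$ and deviation $\mu$.}$$

**Online and Simulator Setting.** A simulator query $(h,s,\boldsymbol a)$ returns the rewards and a fresh next state, and counts as one sample. An online learner must play whole episodes from $s_1$, each counting as $H$ samples.

## 3 Adversarial Bandit with Geometric-Mean Bound

Consider $A$ actions and a filtration $(\mathcal F_j)$. Before round $j$, an adversary assigns to each action $a$ a loss distribution $\nu_{j,a}$ on $[1/4,1]$, with mean $\bar x_j(a)$. These distributions and the learner's distribution $w_j$ are $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, the learner draws $a_j\sim w_j$ and observes $x_j\sim\nu_{j,a_j}$. Both are $\mathcal F_j$-measurable.

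> **Algorithm 1: Geometric-Mean Bandit** (parameter $\iota\ge1$)
>
> Set $K=18\iota$, and $z(a)=\rho(a)=A$ for every $a$. In each round:
>
> 1. Let $c=\big(\sum_a1/z(a)\big)^{-1}$ and $w(a)=c/z(a)$.
> 2. Draw $a\sim w$, observe the loss $x$, and put $\hat y=\sqrt x/w(a)$.
> 3. For this action only, set $\rho(a)\leftarrow\rho(a)+(\hat y-\rho(a))_+/K$, and then $z(a)\leftarrow\min\{\hat y,\rho(a)\}$.

**Algorithm Design.** Ignore the cap $\rho$ for a moment. The update then multiplies $z(a)$ by $\sqrt x/c$, so a telescoping product compares the learner's observations with the normalizers $c$. The same update adds $(\sqrt x-c)/w(a)$ to $z(a)$, so a telescoping sum compares the normalizers with any fixed action, in expectation. The slowly rising cap makes this second comparison hold with high probability.

**Theorem 3.1.** *Let $L=216A\iota^2$ and fix $n\ge1$. With probability at least $1-Ane^{-\iota}$, Algorithm 1 satisfies*
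$$\Big(\prod_{j=1}^nx_j\Big)^{1/n}\le e^{L/n}\,\min_a\frac1n\sum_{j=1}^n\bar x_j(a).$$

The two kinds of mean differ only at second order, so the theorem implies a variance bound.

**Corollary 3.2.** *Let an adaptive adversary choose loss vectors $\ell_j\in[0,1]^A$, and let $Q_n=\min_v\sum_{j\le n}(\ell_j(a_j)-v)^2$. For $p\in(0,1)$, take $\iota=\ln(3An^3/p)$. With probability at least $1-p$, a restarted version of Algorithm 1 satisfies*
$$\sum_{j=1}^n\ell_j(a_j)-\min_a\sum_{j=1}^n\ell_j(a)\le16\sqrt{LQ_n}+8L.$$

Regret is also at most $n$, and $\min\{n,A\}\le A^{3/4}n^{1/4}$. We therefore recover the bound $\widetilde O(\sqrt{AQ_n}+A^{3/4}n^{1/4})$ of Zhou et al. (2026, Corollary 3.2). Both statements above are proved in Appendix E.

## 4 Learning CCE in the Simulator Setting

### 4.1 Algorithm Description

Fix $\varepsilon\in(0,H]$, $p\in(0,1)$ and a positive integer $T$. In both settings we use
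$$\lambda=\frac{\varepsilon}{4H^2},\qquad\iota=\ln\frac{3mHSAT^2}{p},\qquad L=216A\iota^2.\tag{1}$$

We maintain a table with one *entry* for each $(h,s)$. The entry consists of a joint policy $\sigma_h(s)$ for play starting there, and two numbers $\overline V_{i,h}(s)$ and $\underline V_{i,h}(s)$ for each player. Initially the policy plays uniformly, $\overline V_{i,h}(s)=H-h+1$ and $\underline V_{i,h}(s)=0$. At step $H+1$, the policy is empty and both numbers stay zero. Entries change only through the following procedure.

> **Algorithm 2: A stage of length $n$ at $(h,s)$**
>
> Each player $i$ starts a fresh copy of Algorithm 1 on its $A_i$ actions.
>
> In round $j=1,\dots,n$, the players independently draw $a_i^j\sim w_i^j$ from their copies. They observe their rewards and a next state $s^j\sim\mathbb P_h(\cdot\mid s,\boldsymbol a^j)$. With a superscript $j$ marking the table just before this round, put
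> $$\overline Y_i^j=r_{i,h}(s,\boldsymbol a^j)+\overline V^j_{i,h+1}(s^j),\qquad\underline Y_i^j=r_{i,h}(s,\boldsymbol a^j)+\underline V^j_{i,h+1}(s^j).$$
> Player $i$ gives its copy the loss $\exp(-\lambda\overline Y_i^j)$.
>
> After round $n$, overwrite the entry at $(h,s)$ by
> $$\overline V_{i,h}(s)=\min\Big\{\frac1n\sum_j\overline Y_i^j+\frac L{\lambda n},\ H-h+1\Big\},\qquad\underline V_{i,h}(s)=\frac1n\sum_j\underline Y_i^j-\frac L{\lambda n}.$$
> The new policy $\sigma_h(s)$ draws a common uniform index $j\in[n]$ and plays $\prod_iw_i^j$. On reaching $s'$, it follows $\sigma^j_{h+1}(s')$ with fresh randomness.

Since $0\le\overline Y_i^j\le H$ and $\lambda H\le1/4$, the losses lie in $[1/4,1]$. During training, a player needs to observe only the states and its own actions and rewards. The lower values $\underline V$ serve only the analysis.

> **Algorithm 3: Simulator schedule**
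>
> For $h=H,\dots,1$ and each $s\in\mathcal S$, run one stage of length $T$ at $(h,s)$. Output $\hat\pi=\sigma_1(s_1)$.

### 4.2 Main Results

**Theorem 4.1.** *If $T\ge16H^3L/\varepsilon^2$, then with probability at least $1-p$, Algorithm 3 outputs a Markov policy that is an $\varepsilon$-approximate CCE.*

As $\iota$ is logarithmic in $T$, the condition can be met with $HST=\widetilde O(H^4SA/\varepsilon^2)$ queries. The proof is in Appendix C.

## 5 Learning CCE in the Online Setting

### 5.1 Algorithm Description

Online, the stages are interleaved: a stage advances whenever the trajectory visits its step and state.

> **Algorithm 4: Online schedule**
>
> Play $T$ episodes. Use the successive visits to each $(h,s)$ as the rounds of consecutive stages, of lengths $n_1=H$ and $n_{k+1}=\lfloor(1+1/H)n_k\rfloor$.
>
> The output $\hat\pi$ draws a common uniform $t\in[T]$ and follows $\sigma_1(s_1)$ as it stood at the start of episode $t$.

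To execute $\hat\pi$, each player stores its past action distributions and the observed states. As in Zhou et al. (2026), this policy need not be Markov.

### 5.2 Main Results

**Theorem 5.1.** *If $T\ge128H^4SL\iota/\varepsilon^2$, then with probability at least $1-p$, Algorithm 4 outputs an $\varepsilon$-approximate CCE.*

The condition can be met with $HT=\widetilde O(H^5SA/\varepsilon^2)$ samples. The proof is in Appendix D.

## 6 Conclusion

Both sample-complexity bounds follow from a comparison of geometric and arithmetic means and one induction on exponential moments. The online bound remains a factor $H$ above the lower bound. In our proof, this factor arises because each $(h,s)$ goes through $\widetilde O(H)$ stages and restarts its bandits in each.

## A Comparison with Zhou et al. (2026)

Their bandit algorithm combines log-barrier mirror descent on a truncated simplex with increasing learning rates, a loss predictor and a quadratic correction. Its analysis imports a local-norm stability lemma and a generalized Freedman inequality, and a doubling scheme tunes it to the realized variance. Algorithm 1 and Appendix E.1 replace all of these.

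For each setting, they then introduce auxiliary value functions built from counterfactual transitions and prove three variance inequalities (their Lemmas C.5 and D.5). These feed into performance-difference or quasi-optimism arguments. Lemmas B.1 and B.2 replace this part in both settings. The stage counting in Appendix D is common to the two proofs.

Our argument establishes their sample-complexity theorems with a different subroutine and bonus. It does not analyze their particular mirror-descent routine.

## B Auxiliary Lemmas

Call the entry at $(h,s)$, with policy $\sigma=\sigma_h(s)$, *valid* if for every player $i$ and every deviation $\mu$ starting at $(h,s)$,
$$\mathbb E^{\mu\times\sigma_{-i}}e^{-\lambda G_i}\ge e^{-\lambda\overline V_{i,h}(s)}\qquad\text{and}\qquad\mathbb E^\sigma e^{\lambda G_i}\ge e^{\lambda\underline V_{i,h}(s)}.\tag{2}$$
These expectations refer to a fresh play of the game, with the training data held fixed.

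**Lemma B.1 (Validity).** *Under either schedule, with probability at least $1-p$, every entry that the table ever holds is valid.*

*Proof.* **The good event.** Fix a player $i$, a pair $(h,s)$, and the $k$-th stage there. Its length $n$ is deterministic, and only stages with $k,n\le T$ can be completed. If training ends before this stage is completed, imagine that a simulator supplies its missing rounds afterwards. This changes nothing that happens during training.

Let $\mathcal F_{j-1}$ be the whole history just before the actions of round $j$ are drawn. Let $\mathbb E_j$ denote expectation given $\mathcal F_{j-1}$, and let $\mathbb E_{j,a}$ condition also on $a_i^j=a$. By Theorem 3.1, except with probability $Ane^{-\iota}$,
$$\frac1n\sum_j\mathbb E_{j,a}e^{-\lambda\overline Y_i^j}\ge\exp\Big(-\frac\lambda n\sum_j\overline Y_i^j-\frac Ln\Big)\qquad\text{for all }a\in\mathcal A_i.\tag{3}$$

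The product $\prod_j\big(e^{\lambda\underline Y_i^j}/\mathbb E_je^{\lambda\underline Y_i^j}\big)$ has mean one. By Markov's inequality it is at most $e^\iota\le e^L$, except with probability $e^{-\iota}$. When this bound holds, AM–GM gives
$$\frac1n\sum_j\mathbb E_je^{\lambda\underline Y_i^j}\ge\Big(\prod_j\mathbb E_je^{\lambda\underline Y_i^j}\Big)^{1/n}\ge\exp\Big(\frac\lambda n\sum_j\underline Y_i^j-\frac Ln\Big).\tag{4}$$
A union bound over $(i,h,s,k)$ has total failure probability at most $mHST\cdot2ATe^{-\iota}\le p$. Assume from now on that (3) and (4) hold for all players and all completed stages.

**The induction.** The initial entries are valid because $0\le G_i\le H-h+1$. Consider a newly written entry with policy $\sigma$, and suppose all earlier entries are valid.

The first action $a$ of a deviation $\mu$ is independent of the index $j$ drawn by $\sigma$ and of the opponents' first actions. Given $j$, the first joint action and the next state $s'$, the remainder of $\mu$ is a deviation against $\sigma^j_{h+1}(s')$, because that policy uses fresh randomness. Applying (2) to the earlier entry at $(h+1,s')$ and averaging gives
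$$\mathbb E^{\mu\times\sigma_{-i}}\big[e^{-\lambda G_i}\mid a\big]\ge\frac1n\sum_j\mathbb E_{j,a}e^{-\lambda\overline Y_i^j}.$$
The left side is also at least $e^{-\lambda(H-h+1)}$. By (3), it is therefore at least $e^{-\lambda\overline V_{i,h}(s)}$. Averaging over $a$ proves the first half of (2).

The same conditioning without a deviation, followed by (4), gives the second half:
$$\mathbb E^\sigma e^{\lambda G_i}\ge\frac1n\sum_j\mathbb E_je^{\lambda\underline Y_i^j}\ge e^{\lambda\underline V_{i,h}(s)}.\qquad\square$$

Define the *width* $\delta_{i,h}(s)=\overline V_{i,h}(s)-\underline V_{i,h}(s)$. Widths are nonnegative by induction, since the two new values lie on either side of $\frac1n\sum_j\overline Y_i^j$. By the update rule, a stage of length $n$ writes an entry with
$$\delta_{i,h}(s)\le\frac{2L}{\lambda n}+\frac1n\sum_{j=1}^n\delta^j_{i,h+1}(s^j).\tag{5}$$

**Lemma B.2 (Gap).** *If an entry at $(1,s_1)$ with policy $\sigma$ is valid, then for every $i$ and $\mu$,*
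$$\mathbb E^{\mu\times\sigma_{-i}}G_i-\mathbb E^\sigma G_i\le\delta_{i,1}(s_1)+\varepsilon/2.$$

*Proof.* Since $0\le\lambda G_i\le\lambda H\le1$, under any policy we have
$$\mathbb Ee^{\pm\lambda G_i}\le1\pm\lambda\mathbb EG_i+\lambda^2H^2\le\exp(\pm\lambda\mathbb EG_i+\lambda^2H^2).$$
Thus (2) implies $\mathbb E^{\mu\times\sigma_{-i}}G_i\le\overline V_{i,1}(s_1)+\lambda H^2$ and $\mathbb E^\sigma G_i\ge\underline V_{i,1}(s_1)-\lambda H^2$. Finally, $2\lambda H^2=\varepsilon/2$. $\square$

The error $\lambda H^2$ is paid once for the whole return, rather than at each of the $H$ steps. This is the saving usually obtained from the law of total variance.

## C Missing Proofs for Simulator Setting

*Proof of Theorem 4.1.* The entries at step $h+1$ are final before any stage at step $h$ begins. Hence the continuation of $\sigma_h(s)$ does not depend on the index it draws, and $\hat\pi$ is Markov. Iterating (5) with $n=T$ gives
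$$\delta_{i,1}(s_1)\le\frac{2HL}{\lambda T}=\frac{8H^3L}{\varepsilon T}\le\frac\varepsilon2.$$
Lemmas B.1 and B.2 complete the proof. $\square$

## D Missing Proofs for Online Setting

*Proof of Theorem 5.1.* Fix $i$. Let $d_h^t$ be the width, at the start of episode $t$, of the entry visited at step $h$ of that episode. Put $D_h=\sum_{t\le T}d_h^t$, so that $D_{H+1}=0$.

Since $n_k\ge H$, we have $n_{k+1}\ge(1+\frac1{2H})n_k\ge e^{1/(3H)}n_k$. Each $(h,s)$ therefore completes at most $1+3H\ln T\le2H\iota$ stages.

Visits during first stages contribute at most $SH^2$ to $D_h$. An entry written by a stage of length $n$ is in force for at most $(1+1/H)n$ visits. By (5), those visits contribute at most
$$\Big(1+\frac1H\Big)\Big(\frac{2L}\lambda+\sum_td^t_{h+1}\Big),$$
where $t$ ranges over the episodes of the stage that wrote the entry. These sets of episodes are disjoint for different stages at step $h$. As widths are nonnegative and $H\le1/\lambda$,
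$$D_h\le SH^2+\frac{8SHL\iota}\lambda+\Big(1+\frac1H\Big)D_{h+1}\le\frac{9SHL\iota}\lambda+\Big(1+\frac1H\Big)D_{h+1}.$$
Using $\sum_{k=0}^{H-1}(1+1/H)^k\le(e-1)H$, we obtain
$$D_1\le\frac{16SH^2L\iota}\lambda=\frac{64H^4SL\iota}\varepsilon\le\frac{\varepsilon T}2.$$

A deviation's private randomness is independent of the episode index drawn by $\hat\pi$. On the event of Lemma B.1, we may therefore average Lemma B.2 over that index. The gain from any deviation is at most $D_1/T+\varepsilon/2\le\varepsilon$. $\square$

## E Missing Proofs for Adversarial Bandits

### E.1 Proof of Theorem 3.1

We may assume $n\le e^\iota$, since otherwise the statement is vacuous. Write $z_j,\rho_j,c_j$ for the values at the start of round $j$, and put $y_j=\sqrt{x_j}\in[1/2,1]$.

**A telescoping sum and product.** Consider the action played in round $j$, and let $w$ be its probability. Write $z,\rho$ for its values before the update and $z',\rho'$ for those after. Then $z=c_j/w$, $\hat y=y_j/w$ and $z\le\rho\le\rho'$. We claim that
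$$\hat y=z'+(K-1)(\rho'-\rho),\qquad\hat y\le z'(\rho'/\rho)^{K-1}.\tag{6}$$
If $\hat y\le\rho$, this holds because $z'=\hat y$ and $\rho'=\rho$. Otherwise $z'=\rho'$, and $\hat y=\rho+K(\rho'-\rho)\le\rho(\rho'/\rho)^K$ by Bernoulli's inequality.

In both cases $z'$ lies between $z$ and $\hat y$. Hence $1/c_{j+1}=(1-w)/c_j+1/z'$ lies between $1/c_j$ and $(1-w)/c_j+w/y_j$. Since $c_1=1$, induction gives $c_j\in[1/2,1]$.

Define $X_j(a)=\mathbb I\{a_j=a\}(y_j-c_j)/w_j(a)$. Subtracting $z$ from the equality in (6) and summing over the rounds in which $a$ is played gives
$$\sum_jX_j(a)=z_{n+1}(a)+(K-1)\rho_{n+1}(a)-KA.\tag{7}$$
Dividing the inequality in (6) by $z$, multiplying over all rounds, and using $z_{n+1}\le\rho_{n+1}$ gives
$$\prod_j\frac{y_j}{c_j}\le\prod_a\Big(\frac{\rho_{n+1}(a)}A\Big)^K.\tag{8}$$

**An exponential moment.** Fix an action $a$ and omit it from $X_j,w_j,z_j,\rho_j$. Let $\mathbb E_{j,a}$ integrate over $y=\sqrt x$ with $x\sim\nu_{j,a}$, holding everything else fixed. Set
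$$g_j=\mathbb E_{j,a}\Big[(y-c_j)+\frac{(y-c_j)^2}8\Big],\qquad\theta_j=\frac1{16\rho_j},\qquad M_j=\sum_{k\le j}(X_k-g_k).$$
Both $g_j$ and $\theta_j$ are $\mathcal F_{j-1}$-measurable. Since $1/w_j=z_j/c_j\le2\rho_j$, we have $\theta_j/w_j\le1/8$ and $|\theta_jX_j|\le1$. Therefore
$$\mathbb E[e^{\theta_jX_j}\mid\mathcal F_{j-1}]\le1+\theta_j\mathbb E_{j,a}[y-c_j]+\frac{\theta_j^2}{w_j}\mathbb E_{j,a}[(y-c_j)^2]\le e^{\theta_jg_j}.$$

For $j\ge2$ we have $0<\theta_j\le\theta_{j-1}$, so $e^{\theta_jM}\le1+e^{\theta_{j-1}M}$ for every real $M$. It follows that
$$\mathbb Ee^{\theta_jM_j}\le\mathbb Ee^{\theta_jM_{j-1}}\le1+\mathbb Ee^{\theta_{j-1}M_{j-1}}.$$
As $\mathbb Ee^{\theta_1M_1}\le1$, we get $\mathbb Ee^{\theta_nM_n}\le n$. By Markov's inequality and a union bound, with probability at least $1-Ane^{-\iota}$, every action satisfies $M_n\le16\iota\rho_n\le16\iota\rho_{n+1}$. We work on this event.

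Combining this with (7) and $K-1-16\iota\ge\iota$ gives, for every action,
$$0\le\iota\rho_{n+1}\le KA+\sum_jg_j.\tag{9}$$
Since $g_j\le1$, this implies $\rho_{n+1}/A\le18+n\le e^{4\iota}$. Hence (8) yields
$$\sum_j\ln\frac{y_j}{c_j}\le4KA\iota.\tag{10}$$

**Comparison with a fixed action.** For $c,y,u\in[1/2,1]$, we have
$$\ln\frac cu\le\frac{c-u}u-\frac{(c-u)^2}2,\qquad\frac{y-u}u\le\frac{y^2-u^2}{2u^2}-\frac{(y-u)^2}2.$$
The first is Taylor's theorem. The second follows from $y^2-u^2=2u(y-u)+(y-u)^2$ and $u\le1$. Add them, and use
$$\frac{(c-u)^2+(y-u)^2}2\ge\frac{(y-c)^2}4\ge\frac{(y-c)^2}{8u}.$$
The result is
$$\ln\frac cu\le\frac{y^2-u^2}{2u^2}-\frac1u\Big[(y-c)+\frac{(y-c)^2}8\Big].\tag{11}$$

Take $u^2=\frac1n\sum_j\bar x_j(a)$ and $c=c_j$ in (11), apply $\mathbb E_{j,a}$, and sum over $j$. The first terms on the right sum to zero, because $\mathbb E_{j,a}y^2=\bar x_j(a)$. By (9),
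$$\sum_j\ln\frac{c_j}u\le-\frac1u\sum_jg_j\le2KA.$$
Adding (10) and doubling gives $\sum_j\ln(x_j/u^2)\le12KA\iota=L$. This holds for every action $a$, which is the theorem. $\square$

### E.2 Proof of Corollary 3.2

This subsection is not used for Theorems 4.1 and 5.1.

**A fixed scale.** For $\eta\in(0,1]$, run Algorithm 1 for $k$ rounds on the losses $(1+\eta\ell_j(a))/2$. Let $\bar\ell$ be the learner's average original loss and $\bar\ell(a)$ that of action $a$. Put $Q=\sum_j(\ell_j(a_j)-\bar\ell)^2$.

The function $f(v)=\ln(1+\eta v)$ satisfies $f'\ge\eta/2$ and $f''\ge-\eta^2$ on $[0,1]$. On the event of Theorem 3.1, Taylor's theorem gives
$$kf(\bar\ell)-\frac{\eta^2Q}2\le\sum_jf(\ell_j(a_j))\le kf(\bar\ell(a))+L.$$
Hence $k(\bar\ell-\bar\ell(a))\le2L/\eta+\eta Q$ for every $a$.

**Restarts.** Begin with $\eta=1$. As soon as the current run has $Q>L/\eta^2$, halve $\eta$ and restart. There are at most $n$ runs, and for the analysis we extend each to $n$ rounds with zero losses. By a union bound, the fixed-scale inequality holds for all runs and all $k\le n$, except with probability $An^3e^{-\iota}\le p$.

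One round increases $Q$ by at most one. So each run ends with $Q\le2L/\eta^2$ and has regret at most $4L/\eta$. The total regret is thus at most $8L/\eta_*$, where $\eta_*$ is the last scale used. If $\eta_*=1$, this is $8L$. Otherwise the preceding run ended with $L/(2\eta_*)^2<Q\le Q_n$, and so $8L/\eta_*\le16\sqrt{LQ_n}$. $\square$
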